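\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ER}{\overline{R}_T}
\newcommand{\lhat}{\widehat{\ell}}

\title{Short Proofs of the Regret Bounds for\\ Adversarial Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the repeated game of Khim, Jog, and Loh, in which a player seeds a
contagion and an adversary decides which edges carry it. We derive their upper and
lower bounds on the minimax pseudo-regret from convexity and the Cauchy--Schwarz
inequality. In undirected networks, a multiplicative update whose analysis needs no
variance estimate has pseudo-regret at most $\sqrt{T\log n}$. This improves their
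bound $2^{1/4}\sqrt{Tn}$ and determines the minimax rate on complete graphs. In
directed networks, we recover the rate $\sqrt{Tn}$. Two of the original statements
are false as printed, and we prove corrected versions of both.
\end{abstract}

\section{Introduction}

How far a message travels through a social network depends on who hears it first.
Influence maximization is the problem of choosing these first recipients, and its
classical theory assumes a known stochastic model of transmission~\cite{KKT}. Khim,
Jog, and Loh~\cite{KJL} dropped this assumption by letting an adversary choose the
transmitting edges in each of $T$ rounds. On $n$ vertices, they showed that the
worst-case pseudo-regret has order $\sqrt{Tn}$ in directed graphs and lies between
orders $\sqrt T$ and $\sqrt{Tn}$ in undirected graphs.

Their upper bounds invoke a general theorem on Online Stochastic Mirror Descent
(OSMD)~\cite{BC}, followed by a second-moment calculation. Their lower bounds use
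Pinsker's inequality, the chain rule for Kullback--Leibler (KL) divergence, and
explicit divergences between distributions of component sizes.

This paper gives self-contained proofs that avoid this machinery. The main
simplification comes from the following observation. In an undirected graph, the
reward of a component equals the probability that a uniformly random vertex lands
in it. Uniform exploration therefore visits each component in proportion to its
reward, and a suitable multiplicative update cancels this exploration term exactly.
The resulting proof is shorter and gives the stronger bound $\sqrt{T\log n}$. Both
lower bounds follow from one likelihood-ratio identity, by Cauchy--Schwarz in the
undirected case and by Jensen's inequality in the directed case. In particular, we
close the undirected gap left open in~\cite{KJL}.

Our five theorems are numbered as in~\cite{KJL}, and two corrections should be
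stated at the outset. First, the constant $2^{1/4}$ in their Theorem~1 results from
an arithmetic slip and is false for the strategy they specify. We attain the printed
bound with the new strategy, and we also reprove the bound $2^{5/4}\sqrt{Tn}$ that
their argument gives for their own strategy. The same change of constant carries
over to Theorem~3. Second, their Theorem~5 omits a necessary restriction on $n/T$.
We prove it, with the same constant, on a range containing the one their proof
covers.

Section~\ref{sec:background} defines the game, Section~\ref{sec:results} states the
results, and Section~\ref{sec:discussion} lists open questions. Earlier work is
discussed in Appendix~\ref{app:related}, and all five theorems are proved in
Appendix~\ref{app:proofs}. Appendix~\ref{app:constant}, on which nothing else
depends, contains the counterexample to the printed constant.

\paragraph{Notation.}
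Logarithms are natural. For a vector $p$ indexed by vertices, we write
$p(C)=\sum_{i\in C}p_i$. When discussing one round, we drop the index $t$ and mark
quantities of the next round with a prime.

\section{Background and preliminaries}
\label{sec:background}

\subsection{Adversarial repeated games}

Let $G=(V,E)$ be a directed or undirected graph with $V=\{1,\dots,n\}$ and $n\ge2$.
Before play begins, the adversary fixes sets $A_1,\dots,A_T\subseteq E$ of
\emph{open} edges, possibly at random. In round $t$, the player picks a set $S_t$ of
$k$ vertices. The reward $f(A_t,S_t)$ is the fraction of vertices reachable from
$S_t$ along open edges, including $S_t$ itself. The player then learns the status of
each edge leaving a reached vertex. Later choices may depend on this feedback and on
private randomness.

When $k=1$, we write $S_t=\{I_t\}$, $r_{i,t}=f(A_t,\{i\})$, and
$\ell_{i,t}=1-r_{i,t}$. If $G$ is undirected, the player sees the component $C$ of
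$I_t$ in $(V,A_t)$ and earns $|C|/n$.

\subsection{Minimax regret}

For strategies $\mathcal A$ of the adversary and $\mathcal S$ of the player, the
scaled pseudo-regret is
\[
\ER^{\alpha}(\mathcal A,\mathcal S)
=\max_{|S|=k}\E\sum_{t=1}^T\bigl(\alpha f(A_t,S)-f(A_t,S_t)\bigr).
\]
The pseudo-regret is $\ER=\ER^{1}$, and its minimax value for $k=1$ is
$R_T^*(G)=\inf_{\mathcal S}\sup_{\mathcal A}\ER(\mathcal A,\mathcal S)$.

\section{Main results}
\label{sec:results}

We treat undirected graphs first. Unless stated otherwise, $k=1$.

\subsection{Undirected graphs}

\subsubsection{Upper bounds for a single source}

Our strategy raises the weight of the entire observed component.

\begin{framed}
\noindent\textbf{Component Weights}

\smallskip\noindent
Set $\beta=\sqrt{1-n^{-1/T}}$ and $\gamma=2\beta/(1+\beta)$. Give each vertex weight
$w_i=1$. In each round:
\begin{enumerate}
\item[(1)] Draw $I$ from the distribution $p_i=(1-\gamma)\,w_i/w(V)+\gamma/n$.
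\item[(2)] Observe the component $C$ of $I$ and the reward $r$.
\item[(3)] Divide the weight of every vertex of $C$ by $1-\gamma r/p(C)$.
\end{enumerate}
\end{framed}

The strategies in~\cite{KJL} are instances of OSMD with the Legendre function
$F(p)=-2\sum_i\sqrt{p_i}$. Since $\partial_iF=-p_i^{-1/2}$, this means that $p_1$ is
uniform, $I_t$ is drawn from $p_t$, and
\begin{equation}\label{eq:osmd}
p_{i,t+1}^{-1/2}=p_{i,t}^{-1/2}+\eta\,\lhat_{i,t}-\nu_t .
\end{equation}
Here $\nu_t$ is the unique number for which all right-hand sides are positive and
$p_{t+1}(V)=1$. Their \emph{symmetric loss} is
\begin{equation}\label{eq:sym}
\lhat_{i,t}=\frac1n\sum_{j=1}^n\ell^t_{ij}\,
\frac{\mathbf 1\{I_t\in\{i,j\}\}}{p_t(\{i,j\})},
\end{equation}
where $\ell^t_{ij}$ is $0$ if $i$ and $j$ share a component of $(V,A_t)$, and is $1$
otherwise.

\begin{theorem}[Single source]\label{thm:upper}
The following hold for every undirected graph and every adversary.
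\begin{enumerate}
\item[(a)] Component Weights satisfies $\ER\le\sqrt{T\log n}\le2^{1/4}\sqrt{Tn}$.
\item[(b)] OSMD with the symmetric loss and $\eta=2^{3/4}T^{-1/2}$ satisfies
$\ER\le2^{5/4}\sqrt{Tn}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{KJL} states (b) with $2^{1/4}$ in place of $2^{5/4}$. Its proof
ends with the bound $2\sqrt n/\eta+\eta T\sqrt{n/2}$. At the optimal $\eta$,
\emph{each} of these two terms equals $2^{1/4}\sqrt{Tn}$, so what is proved there is
(b). Proposition~\ref{prop:false} shows that no other analysis of this strategy can
give the printed constant.
\end{remark}

\subsubsection{Lower bounds}

\begin{theorem}\label{thm:lower}
If $G$ is the complete undirected graph on $n\ge3$ vertices, then
\[
R_T^*(G)\ge\frac1{71}\min\bigl\{T,\sqrt{T\log n}\bigr\}\ge\frac2{243}\sqrt T .
\]
\end{theorem}

\begin{remark}
The last expression is the lower bound of~\cite{KJL}. Since regret never exceeds
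$T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax value on
complete graphs is $\Theta(\min\{T,\sqrt{T\log n}\})$. The undirected game is thus
easier than the general $n$-armed bandit problem.
\end{remark}

\subsubsection{Upper bounds for multiple sources}

For $k>1$, we follow~\cite{KJL} in using the online greedy algorithm of Streeter and
Golovin~\cite{SG}. It runs $k$ copies of a single-source strategy, with independent
private randomness. In each round, every copy proposes a vertex, and the player seeds
the proposals, padded to $k$ vertices if some coincide. Copy $j$ is rewarded with the
fraction of vertices reached from its proposal but not from those of copies
$1,\dots,j-1$.

\begin{theorem}[Multiple sources]\label{thm:multi}
For every undirected graph and every adversary, the online greedy algorithm built
from Component Weights satisfies
\[
\ER^{1-1/e}\le k\sqrt{T\log n}\le2^{1/4}k\sqrt{Tn}.
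\]
Built from the strategy of Theorem~\ref{thm:upper}(b), it satisfies
$\ER^{1-1/e}\le2^{5/4}k\sqrt{Tn}$.
\end{theorem}

\subsection{Directed graphs}

\subsubsection{Upper bounds}

The \emph{node loss} is the usual bandit estimate
$\lhat_{i,t}=\ell_{i,t}\mathbf 1\{I_t=i\}/p_{i,t}$.

\begin{theorem}\label{thm:dupper}
For every directed graph and every adversary, OSMD with the node loss and
$\eta=\sqrt{2/T}$ satisfies $\ER\le2^{3/2}\sqrt{Tn}$. For $k>1$, the online greedy
algorithm built from it satisfies $\ER^{1-1/e}\le2^{3/2}k\sqrt{Tn}$.
\end{theorem}

\subsubsection{Lower bounds}

\begin{theorem}\label{thm:dlower}
If $G$ is the complete directed graph on $n\ge2$ vertices, then
\[
R_T^*(G)\ge\frac T{40}\sqrt{\frac n{4T+n}} .
\]
In particular, $R_T^*(G)\ge\frac1{48\sqrt6}\sqrt{Tn}$ whenever $n\le4T$.
\end{theorem}

\begin{remark}
The second inequality is printed in~\cite{KJL} without a restriction, but one is
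needed because $R_T^*\le T$. The construction there uses a probability proportional
to $1-\delta$, where $\delta^2=3(n-1)^2/(2nT)$. It therefore requires $\delta\le1$,
which implies $n\le8T/3$. Theorems~\ref{thm:dupper} and~\ref{thm:dlower} give the
minimax rate $\Theta(\min\{T,\sqrt{Tn}\})$ for all $n\ge2$ and $T\ge1$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The difference between $\log n$ and $n$ in the two rates has a simple source. An
influential vertex of an undirected graph can be observed from every vertex that it
influences. In a directed graph, it may be invisible unless it is chosen.

It remains to determine the minimax rate for a given incomplete graph, and the correct
dependence on $k$. We also do not know whether the symmetric loss can attain the
constant $2^{1/4}$ with a Legendre function or learning rate different from those
of~\cite{KJL}.

\appendix

\section{Related work}
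\label{app:related}

Component Weights belongs to the Exp3 and Exp4 family~\cite{Auer}. Dividing by the
probability of observing a reward is standard for feedback graphs~\cite{Alon}, and
our update is the exponential of a logarithmically biased gain estimate of the kind
used by Audibert and Bubeck~\cite{AB}. Viewing influence as the probability of
reaching a uniformly random vertex underlies the offline algorithm of~\cite{Borgs}.
What we add is the cancellation~\eqref{eq:total} that occurs when these ideas are
combined. We know of no earlier bound of order $\sqrt{T\log n}$ for this game, and
the general bandit bound $\sqrt{2Tn}$ of~\cite{ZL} does not reach the constant
$2^{1/4}$. Component-size rewards are also studied in~\cite{LNO}, for random graphs
and a quantile benchmark.

The update~\eqref{eq:osmd} goes back to~\cite{AB}, and~\cite{LO} gives a recent short
analysis through local norms. Lemma~\ref{lem:osmd} is the standard
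bound~\cite{BC}. Our proof writes the usual Bregman potential in coordinates where
only the convexity of $1/x$ is needed. The argument for multiple sources is that
of~\cite{SG}, specialized to reachability; see also~\cite{Bao}.

Hiding one slightly better action and comparing with a neutral environment is the
method of~\cite{Auer}. The random clique and the use of sources and sinks come
from~\cite{KJL}; we fix the sinks in advance, so that the feedback is one bit.
Streamlined bandit lower bounds based on KL divergence appear in~\cite{GaMS,Sl}. Our
two estimates are elementary inequalities of Fano type, for which see~\cite{GeMS}.
The first is the familiar second-moment bound. In the second, $-\E_0\log\Lambda_v$ is
a KL divergence, but applying Jensen's inequality directly to the likelihood ratios
removes the need for the chain rule, data processing, and Pinsker's inequality.

\section{Proofs}
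\label{app:proofs}

\subsection{Upper bounds}

Since the adversary is oblivious, we may fix the comparator and condition on
$A_1,\dots,A_T$. For use in Theorem~\ref{thm:multi}, we prove Theorem~\ref{thm:upper}
with one extra allowance: in each round, some components, fixed in advance, may be
\emph{spent}. A spent component has reward $0$ in place of $|C|/n$.

\subsubsection{Proof of Theorem~\ref{thm:upper}(a)}

Write $W=w(V)$, and note that $0<\gamma<1$. A component $C$ with reward $r\le|C|/n$
satisfies $p(C)-\gamma r\ge(1-\gamma)w(C)/W>0$. Hence the update is well defined, and
if $C$ is observed, then
\begin{equation}\label{eq:total}
\frac{W'}W=1+\frac{w(C)}W\cdot\frac{\gamma r}{p(C)-\gamma r}
\le\frac{1-\gamma+\gamma r}{1-\gamma}.
\end{equation}
Fix a vertex $v$, and let $q$ be the probability of drawing from its component. Given
the past, concavity of the logarithm yields
\begin{equation}\label{eq:single}
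\E\log\frac{w_v'}{w_v}=-q\log\Bigl(1-\frac{\gamma r_v}q\Bigr)-(1-q)\log1
\ge-\log(1-\gamma r_v).
\end{equation}
Let $x$ and $y$ be the expected average rewards per round of $v$ and of the player.
Initially $w_v=1$ and $W=n$. Summing \eqref{eq:single} and the logarithm
of~\eqref{eq:total} over the rounds, and applying Jensen's inequality, we obtain
\[
-T\log(1-\gamma x)\le\E\log w_{v,T+1}\le\E\log W_{T+1}
\le\log n+T\log\frac{1-\gamma+\gamma y}{1-\gamma}.
\]
Therefore, by the inequality of arithmetic and geometric means,
\[
n^{-1/T}(1-\gamma)\le(1-\gamma x)(1-\gamma+\gamma y)
\le\Bigl(1-\frac\gamma2(1+x-y)\Bigr)^2.
\]
After multiplication by $(1+\beta)^2$, this reads
$(1-\beta^2)^2\le(1-\beta(x-y))^2$. Both bases are positive, so
$x-y\le\beta\le\sqrt{(\log n)/T}$. \qed

\subsubsection{Proofs of Theorems~\ref{thm:upper}(b) and~\ref{thm:dupper} for a
single source}

\begin{lemma}\label{lem:osmd}
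Suppose that in every round, given the past, the estimates $\lhat_i$ are nonnegative,
$\E\lhat_i=\ell_i$, and $\sum_ip_i^{3/2}\E\lhat_i^{\,2}\le M$. Then the
strategy~\eqref{eq:osmd} satisfies $\ER\le2(\sqrt n-1)/\eta+\eta TM$.
\end{lemma}

\begin{proof}
Fix $v$, and put $a_i=p_i^{-1/2}$, $z_i=\eta\lhat_i$, and $\Phi=a_v+\sum_i1/a_i$.
Initially $\Phi=2\sqrt n$, and always $\Phi\ge2$. Since $a_i+z_i=a_i'+\nu$, convexity
gives $1/(a_i+z_i)\ge1/a_i'-\nu p_i'$. Summing over $i$ eliminates $\nu$:
\begin{equation}\label{eq:step}
\Phi'-\Phi\le z_v+\sum_i\Bigl(\frac1{a_i+z_i}-\frac1{a_i}\Bigr)
\le z_v-\sum_ip_iz_i+\sum_ip_i^{3/2}z_i^2 .
\end{equation}
The expectation of $\sum_ip_iz_i-z_v$ is $\eta$ times the expected regret against $v$
in this round. Take expectations and sum over the rounds.
\end{proof}

For the node loss, $\E\lhat_i^{\,2}\le1/p_i$ and $\sum_i\sqrt{p_i}\le\sqrt n$. Thus
$M=\sqrt n$ is admissible, and the lemma gives $\ER\le2^{3/2}\sqrt{Tn}$.

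For the symmetric loss, we also set $\ell_{ij}=1$ when $i$ and $j$, possibly equal,
lie in the same spent component. Then $\ell_i=\frac1n\sum_j\ell_{ij}$, and $\ell_{ij}$
is observed whenever $I\in\{i,j\}$. So~\eqref{eq:sym} is computable and unbiased.
As it is an average, Jensen's inequality gives
$\E\lhat_i^{\,2}\le\frac1n\sum_j1/p(\{i,j\})$. Let $D$ range over the $n(n+1)/2$ sets
of one or two vertices, so that $\sum_Dp(D)=n$. By Cauchy--Schwarz,
\[
\sum_ip_i^{3/2}\E\lhat_i^{\,2}
\le\frac1n\sum_D\frac{\sum_{i\in D}p_i^{3/2}}{p(D)}
\le\frac1n\sum_D\sqrt{p(D)}\le\sqrt{\frac{n+1}2}.
\]
The lemma gives
$\ER\le2^{1/4}\sqrt T\,(\sqrt n-1+\sqrt{n+1})\le2^{5/4}\sqrt{Tn}$. \qed

\subsubsection{Proofs of Theorems~\ref{thm:multi} and~\ref{thm:dupper} for multiple
sources}

Let $S_t^j$ be the set of proposals of the first $j$ copies. Copy $j$ does not affect
the earlier copies. Conditionally on their play, it therefore faces the fixed rewards
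\[
r^j_{v,t}=f(A_t,S_t^{j-1}\cup\{v\})-f(A_t,S_t^{j-1})\in[0,1],
\]
and the feedback determines the reward of its proposal. In an undirected graph, the
feedback also determines the component of that proposal, and the components meeting
$S_t^{j-1}$ are the spent ones. Hence the relevant single-source bound, call it
$\rho$, applies to copy $j$.

Fix $S$ with $|S|=k$, and put $U=\sum_tf(A_t,S)$ and $U_j=\E\sum_tf(A_t,S_t^j)$. Every
vertex reached from $S$ is reached from one of its members, so
\[
U-U_{j-1}\le\sum_{v\in S}\E\sum_tr^j_{v,t}\le k(U_j-U_{j-1}+\rho).
\]
Thus $U-U_j\le(1-1/k)(U-U_{j-1})+\rho$. Since $U_0=0$, we get $U-U_k\le U/e+k\rho$.
Padding the seed sets cannot lower the reward. \qed

\subsection{Lower bounds}

Call the vertices $1,\dots,m$ \emph{candidates}. The adversary draws independent signs
$\xi_{i,t}\in\{-1,1\}$ for the candidates, and $A_t$ is a function of the signs of
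round $t$. Under $\P_0$, all signs are fair. Under $\P_v$, the signs of candidate $v$
have mean $\varepsilon$ and the rest are fair. In each construction below, the
expected reward of $v$ under $\P_v$ exceeds that of every other vertex by at least
$g\varepsilon$, for some $g>0$.

Fix a player strategy and a round $t$. Let $\Lambda_v$ be the product of
$1+\varepsilon\xi_{v,s}$ over the rounds $s<t$ in which $\xi_{v,s}$ was revealed. This
is the likelihood ratio of $\P_v$ to $\P_0$ on the player's observations and private
randomness. Hence $\E_0\Lambda_v=1$, and the average probability of error is
\begin{equation}\label{eq:error}
\pi_t:=\frac1m\sum_{v=1}^m\P_v(I_t\ne v)=\frac1m\,\E_0\sum_{v\ne I_t}\Lambda_v .
\end{equation}
The choice $I_t$ is independent of the signs of round $t$. Averaging over the $m$
adversaries therefore gives
\begin{equation}\label{eq:reduction}
\sup_{\mathcal A}\ER\ge g\varepsilon\sum_{t=1}^T\pi_t .
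\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Take $m=n$, and open all edges between vertices with positive signs. Writing
$b_i=(1+\xi_i)/2$, we have $r_v-r_u=\frac1n(b_v-b_u)\sum_{i\ne u,v}b_i$. We may thus
take $g=\frac{n-2}{4n}\ge\frac1{12}$.

Reveal all signs after each round, which can only help the player, and set
$\varepsilon^2=\min\{1,(\log n)/(2T)\}$. By Cauchy--Schwarz,
\[
\E_0\Lambda_{I_t}\le\Bigl(\sum_v\E_0\Lambda_v^2\Bigr)^{1/2}
\le\bigl(n(1+\varepsilon^2)^T\bigr)^{1/2}\le n^{3/4}.
\]
By~\eqref{eq:error}, $\pi_t\ge1-n^{-1/4}$, which is at least $0.24$ for $n\ge3$.
Now~\eqref{eq:reduction} gives the lower bound
$T\varepsilon/50\ge\frac1{71}\min\{T,\sqrt{T\log n}\}$. The second inequality of the
theorem holds because $\log n>1$. \qed

\subsubsection{Proof of Theorem~\ref{thm:dlower}}

Suppose first that $n\ge3$, and take $m=\lceil n/2\rceil\ge2$. Open the edges from the
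positive candidates to all noncandidates, so that $g=\frac{n-m}{2n}\ge\frac16$.
Choosing a noncandidate earns the least possible reward and reveals nothing, so we may
assume that the player chooses only candidates. Each round then reveals exactly one
sign, and
\[
\prod_v\Lambda_v=\prod_{s<t}(1+\varepsilon\xi_{I_s,s}).
\]
Under $\P_0$, the signs on the right are fair, whatever the strategy. With
$\varepsilon^2=\frac{m-1}{T+m-1}$, it follows that
\[
\E_0\sum_v\log\Lambda_v=-\frac{t-1}2\log\Bigl(1+\frac{m-1}T\Bigr)\ge-\frac{m-1}2 .
\]
Also, $\E_0\log\Lambda_{I_t}\le\log\E_0\sum_v\Lambda_v=\log m\le(m-1)\log2$. By
Jensen's inequality,
\[
\frac1{m-1}\,\E_0\sum_{v\ne I_t}\Lambda_v
\ge\exp\Bigl(\frac1{m-1}\,\E_0\sum_{v\ne I_t}\log\Lambda_v\Bigr)\ge\frac1{2\sqrt e}.
\]
Thus $\pi_t\ge1/(4\sqrt e)$, and~\eqref{eq:reduction} gives the lower bound
$T\varepsilon/(24\sqrt e)\ge T\varepsilon/40$. Since $m-1\ge n/4$, we have
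$\varepsilon^2\ge n/(4T+n)$, as required.

If $n=2$, make both vertices candidates, and open the edge leaving each positive
vertex. Then $g=1/4$. Revealing both signs, as in the proof of
Theorem~\ref{thm:lower}, gives the lower bound
$\frac14(1-2^{-1/4})\sqrt{T(\log2)/2}\ge\sqrt T/43$, which exceeds the claim.

The final assertion of the theorem follows from $40\sqrt8<48\sqrt6$. \qed

\section{The constant for the symmetric loss}
\label{app:constant}

This appendix shows that the correction to Theorem~1 of~\cite{KJL} is necessary.

\begin{proposition}\label{prop:false}
Let $n$ be sufficiently large, and let $T$ be even and sufficiently large in terms
of~$n$. On the complete undirected graph, some adversary forces
$\ER>2^{1/4}\sqrt{Tn}$ against the strategy of Theorem~\ref{thm:upper}(b).
\end{proposition}

\begin{proof}
The adversary opens no edges in the first $T/2$ rounds. In each later round, it opens
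one edge, from a fixed vertex $v$ to an independently and uniformly chosen other
vertex. The expected regret against $v$ is $0$ in each early round and
$\frac{n-2}{n(n-1)}\E(1-p_{v,t})$ in each late round. Fix a large $n$. Suppose that,
along a sequence $T\to\infty$, the total is at most
$2^{1/4}\sqrt{Tn}=2\sqrt n/\eta$.

In the notation of Lemma~\ref{lem:osmd}, expanding $1/a_i'$ about $a_i$ gives the
identity
\begin{equation}\label{eq:exact}
\Phi'-\Phi=z_v-\sum_ip_iz_i+B,\qquad B=\sum_i\frac{p_i(a_i'-a_i)^2}{a_i'}\ge0 .
\end{equation}
We bound $\sum_{t\le T/2}\E B_t$ from above and below.

\emph{Upper bound.} Pairing the terms $(i,j)$ and $(j,i)$ in~\eqref{eq:sym} shows that
$\sum_ip_iz_i=\eta\ell_I\le\eta$. By~\eqref{eq:step} and~\eqref{eq:exact}, the
increment $\Phi'-\Phi$ lies in $[-\eta,z_v]$. Its conditional second moment is
therefore at most $\eta^2(1+1/p_v)\le\eta^2(1+\Phi^2)$. Its conditional mean is at
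most $\eta^2\sqrt n$ by~\eqref{eq:step}, since $v$ has the least expected loss. Hence
\[
\E\Phi_{t+1}^2\le\bigl(1+\eta^2(\sqrt n+2)\bigr)\E\Phi_t^2 .
\]
As $\eta^2T=2^{3/2}$, these moments are bounded uniformly in $t$ and $T$.

By our supposition, some round $s>T/2$ has $\E(1-p_{v,s})=O(T^{-1/2})$. Thus
$\Phi_s\to2$ in probability, and also in mean by the moment bound. The expected regret
before round $s$ is at most $2\sqrt n/\eta=\Phi_1/\eta$. Summing~\eqref{eq:exact} over
$t<s$ therefore gives, for large $T$,
\begin{equation}\label{eq:small}
\sum_{t\le T/2}\E B_t\le\E\Phi_s\le3 .
\end{equation}

\emph{Lower bound.} Fix $t\le T/2$. By symmetry, \eqref{eq:exact}, and~\eqref{eq:small},
each vertex $i$ satisfies $\E(a_i+n/a_i)=\E\Phi\le2\sqrt n+3$. Call $i$ \emph{typical}
if $\sqrt n/2\le a_i\le2\sqrt n$. The quantity $a_i+n/a_i$ is always at least
$2\sqrt n$, and is at least $\frac52\sqrt n$ if $i$ is not typical. So $i$ is typical
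with probability at least $1-6/\sqrt n\ge1/2$. Typical vertices have
$1/(4n)\le p_i\le4/n$, so $I$ is typical with probability at least $1/8$. On this
event, $\sum_{j\ne I}(p_I+p_j)\le5$, and Cauchy--Schwarz gives
\[
\frac{(n-1)^2}{5n}\le\lhat_I=\frac1n\sum_{j\ne I}\frac1{p_I+p_j}\le4n .
\]
We have $\nu\ge0$ because all $z_i\ge0$. Convexity of $x^{-2}$ and $p'(V)=p(V)$ give
$\nu\sum_ip_i^{3/2}\le\sum_ip_i^{3/2}z_i\le\eta$, so $\nu\le\eta\sqrt n$. For $n$ and
then $T$ large, a typical $I$ consequently has $a_I'-a_I\ge\eta n/6$ and
$a_I'\le3\sqrt n$, whence $B\ge\eta^2\sqrt n/432$. Therefore
\[
\sum_{t\le T/2}\E B_t\ge\frac T2\cdot\frac18\cdot\frac{\eta^2\sqrt n}{432}
=\frac{2^{3/2}\sqrt n}{6912},
\]
which contradicts~\eqref{eq:small} when $n$ is large.
\end{proof}

\end{document}
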